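# A Noise Threshold for Prewhitened Distance Covariance ICA with a Heavy-Tailed Source

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In independent component analysis (ICA) with noise, one observes
$$X(t)=A\big(S(t)+N_n(t)\big),\qquad t=1,\dots,n, \tag{1.1}$$
where $S(t)\in\mathbb R^m$ has independent components, $A$ is an unknown invertible matrix and $N_n(t)$ is small. The aim is to estimate $W_0=A^{-1}$ up to the order and scale of its rows. The basic case is $N_n(t)=r_nU(t)$ with $r_n\to0$. We ask how fast $r_n$ must decay when one source has infinite variance, like the disaster shock of Davis and Ng [5].

The estimator we study whitens the data and then minimizes a sum of distance covariances over rotations. Matteson and Tsay [9] introduced it and proved consistency under finite variances. Martinoli et al. [8] obtained the limit distribution of its U-statistic version under bounded densities and more than four moments. For a different contrast, Chen and Bickel [2] studied both small noise and prewhitening with heavy tails. Anderson et al. [1] showed that the sample covariance can orthogonalize heavy-tailed mixtures, possibly with poor conditioning.

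The closest work is Davis and Fernandes [4]. They prove uniform convergence of the objective function under first moments. They then state that the estimator is consistent for stationary ergodic sources with finite means and at most one infinite variance (their Theorem 3.2). They also state that it stays consistent for any $r_n\to0$, provided the inverse sample covariance is asymptotically unaffected (their Theorem 3.3). We refer throughout to their manuscript of January 2022. A 2026 version is cited in [8], and we have not seen it.

Suppose one source has finite mean and infinite variance, and let $\hat\sigma_n$ be its sample standard deviation. Call it *heavy*, and call the other sources, which have finite variance, *light*. We prove the following.

1. For i.i.d. sources, $r_n\hat\sigma_n\to0$ in probability is sufficient for consistency when $U$ is square integrable and the light sources all have atoms or all have bounded densities.
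2. For every $m\ge3$ and every heavy law, this condition cannot be weakened over that class. There is an i.i.d. model with discrete light sources and bounded, source-dependent noise in which the heavy source disappears from the estimate when $r_n\hat\sigma_n\to\infty$. For a Pareto tail of index $\alpha\in(1,2)$, the exact condition over the class is $r_n=o(n^{1/2-1/\alpha})$.
3. For stationary ergodic sources the estimator can fail with no noise, whatever the heavy law. The example has $m=3$ and mixes a periodic signal, a sinusoid of suitable frequency and an i.i.d. heavy sequence.

Thus the two consistency statements in [4] do not hold in the stated generality. The uniform convergence results of [4] are unaffected, and consistency does hold for $m=2$ whenever the noise vanishes in mean square.

Whitening shrinks the heavy source to order $1/\hat\sigma_n$ in mean, so one output coordinate is almost empty. Appending a coordinate to a vector can *decrease* its distance covariance with another variable. When the light sources are slightly dependent, the minimizer can therefore gain by filling the empty coordinate with a small copy of a light source, which swamps the heavy one.

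Section 2 gives perturbation results for distance covariance. Section 3 states the results for ICA. The longer proofs are in the Appendix.

## 2 Distance Covariance

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_k$ for the coordinate vectors. Primes denote an independent copy of all the variables involved. We set $\operatorname{Cov}(F,G)=\mathbb EFG-\mathbb EF\,\mathbb EG$, also for complex variables. For an array, $\|V\|_n^2=n^{-1}\sum_{t\le n}|V(t)|^2$.

For integrable $Y\in\mathbb R^p$ and $T\in\mathbb R^q$, the distance covariance of Székely et al. [10] is
$$\mathcal I(Y,T)=\int\big|\operatorname{Cov}(e^{i\langle s,Y\rangle},e^{i\langle z,T\rangle})\big|^2\frac{ds\,dz}{c_pc_q|s|^{1+p}|z|^{1+q}}, \tag{2.1}$$
where $c_p=\pi^{(1+p)/2}/\Gamma((1+p)/2)$. Its value under the empirical law of a sample is $\mathcal I_n$.

The quantity $\mathcal I$ vanishes exactly under independence. It is translation invariant, ignores constant coordinates, and satisfies $\mathcal I(aY,bT)=|ab|\,\mathcal I(Y,T)$. By a change of variables, multiplying $T$ by a matrix near the identity changes $\mathcal I$ by a bounded factor.

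Put $a(y)=\mathbb E|y-Y|$ and $d_Y=|Y-Y'|-a(Y)-a(Y')+\mathbb E|Y-Y'|$. Under first moments,
$$\mathcal I(Y,T)=\mathbb E[d_Yd_T]=\mathbb E\big[d_Y|T-T'|\big]. \tag{2.2}$$
For the first equality see Lyons [7] and Janson [6, Theorems 6.2 and 6.4]. The second holds because $d_Y$ has mean zero in each argument.

Let $Y$ be scalar. Insert into (2.2) the identities $|y-y'|=\int(1_{y>a}-1_{y'>a})^2da$ and $|x|=\gamma_q\mathbb E_\theta|\langle\theta,x\rangle|$, with $\theta$ uniform on the unit sphere. This gives the standard formula
$$\mathcal I(Y,T)=\gamma_q\mathbb E_\theta\,\mathcal I(Y,\langle\theta,T\rangle)=4\gamma_q\mathbb E_\theta\iint\operatorname{Cov}(1_{Y>a},1_{\langle\theta,T\rangle>b})^2\,da\,db. \tag{2.3}$$
The sample covariance of two independent i.i.d. sequences has mean square at most $1/n$ times the product of the variances. So for i.i.d. samples of independent $Y$ and $T$, (2.3) gives
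$$\mathbb E\,\mathcal I_n(Y,T)\le n^{-1}\,\mathbb E|Y-Y'|\,\mathbb E|T-T'|. \tag{2.4}$$

The first lemma rests on a kernel bound of the kind used in [6, Lemma 3.2].

**Lemma 2.1.** *For integrable random vectors, $|\mathcal I(Y,T)-\mathcal I(Y,\tilde T)|\le12\,\mathbb E|Y|\,\mathbb E|T-\tilde T|$.*

*Proof.* The triangle inequality gives
$$|d_Y|\le2\min(|Y|,|Y'|)+4\mathbb E|Y|. \tag{2.5}$$
By (2.2), the difference is at most $2\mathbb E[|d_Y||T-\tilde T|]$. Bound the minimum by $|Y'|$, which is independent of $T-\tilde T$. □

At independence, the first-order behavior of $\mathcal I$ comes entirely from ties. For independent $Y$ and $T$, define
$$\mathcal K(Y,R\mid T)=\sum_x\mathbb P(T=x)^2\,\mathcal I(Y,R\mid T=x).$$
The sum is over the atoms of $T$, and the last factor is computed under the conditional law.

**Lemma 2.2.** *Let $(Y_n,T_n,V_n,R_n)\to(Y,T,V,R)$ in $L^1$, with $Y$ and $T$ independent. Suppose $\mathbb P(Y=Y',\,Y_n\ne Y_n')\to0$ and $\mathbb P(T=T',\,T_n\ne T_n')\to0$. If $0<\lambda_n\to0$, then*
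$$\frac{\mathcal I(Y_n+\lambda_nV_n,\,T_n+\lambda_nR_n)-\mathcal I(Y_n,T_n)}{\lambda_n}\to\mathcal K(T,V\mid Y)+\mathcal K(Y,R\mid T).$$

With bounded densities the effect of a perturbation is quadratic, even if it is chosen after seeing the sample.

**Lemma 2.3.** *Let $(Y(t),T(t))\in\mathbb R\times\mathbb R^q$ be i.i.d., with independent coordinates having bounded densities and finite variances. There are $K_n=O_P(1)$ such that, simultaneously for all arrays $V,R$ and all $\delta\ge\max(\|V\|_n,\|R\|_n,n^{-1/2})$,*
$$\mathcal I_n(Y+V,T+R)\le K_n\delta^2.$$

Janson [6, Example 6.10] showed that appending independent coordinates can reduce distance covariance. We need an example in which the appended coordinate is a multiple of $Y$ itself.

**Example 2.4.** Let $Y$ be uniform on $\{\pm1,\pm3\}/\sqrt5$. When $Y$ and $Y'$ are distinct and have the same sign, $d_Y=(2-2-3+\frac52)/\sqrt5$. In that case
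$$d_Y\,|Y-Y'|=-\tfrac1{10}. \tag{2.6}$$
By (2.2), the function $h(\tau)=\mathcal I\big(Y,(\operatorname{sgn}Y,\tau Y)\big)$ has right derivative
$$h'(0+)=\mathbb E\big[d_Y|Y-Y'|\,1\{\operatorname{sgn}Y=\operatorname{sgn}Y'\}\big]=-\tfrac1{20}.$$

## 3 Application to ICA

### 3.1 Prewhitening and the Estimator

We assume the following about the marginal law of the sources.

**(H)** The components of $S$ are independent and nondegenerate, and at most one is normal. The variances of $S_1,\dots,S_{m-1}$ are finite, $\mathbb E|S_m|<\infty$ and $\mathbb ES_m^2=\infty$.

Let
$$\mathcal J(Z)=\sum_{k=1}^{m-1}\mathcal I\big(Z_k,(Z_{k+1},\dots,Z_m)\big),$$
with sample version $\mathcal J_n$. As in [4], $\hat W=\hat O\hat\Sigma_X^{-1/2}$, where $\hat\Sigma_X$ is the sample covariance matrix and $\hat O$ is any measurable global minimizer of $\mathcal J_n(O\hat\Sigma_X^{-1/2}X)$ over orthogonal $O$. We use the divisor $n$ in sample covariances, which does not affect $\hat O$.

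Let $\hat B$ be $\hat WA$ with its rows scaled to unit length. We call $\hat W$ *consistent* if the distance from $\hat B$ to the signed permutation matrices tends to zero in probability. This is implied by the conclusion $[\hat W]_\Omega\xrightarrow{P}W_0$ of [4], where $[\cdot]_\Omega$ normalizes the scales, signs and order of the rows. The two notions agree when that normalization is continuous at $W_0$.

To measure failure, put
$$\hat\kappa_n=\max_k|\hat B_{km}|.$$
Consistency requires $\hat\kappa_n\xrightarrow{P}1$. If $\hat\kappa_n\xrightarrow{P}0$, the heavy source has vanishing weight in every row, and $\hat B$ is asymptotically singular.

The argument in [4] shows that the rotation, expressed in whitened source coordinates, converges. However, the heavy row of $\hat WA$ has length tending to zero. Its direction is right only if the error in that row of the rotation is $o_P(1/\hat\sigma_n)$, and uniform convergence of the objective gives no such rate.

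### 3.2 ICA with Noise

In the first theorem the noise may depend on the whole sample in any way.

**Theorem 3.1.** *In (1.1), let $\{S(t)\}$ be i.i.d. and satisfy (H), and suppose $\hat\sigma_n\|N_n\|_n\xrightarrow{P}0$. Then $\hat W$ is consistent in each of the following cases:*

*(a) every light source has at least one atom;*

*(b) every light source has a bounded density;*

*(c) $\hat\sigma_n^2(\|N_n\|_n+n^{-1/2})\xrightarrow{P}0$.*

Our main result is the matching lower bound.

**Theorem 3.2.** *Let $m\ge3$, and let $M$ be a sufficiently large even integer, depending only on $m$. Let $\{S(t)\}$ be i.i.d. with independent components such that*

- *$S_1$ is uniform on $\{\pm1,\pm3\}/\sqrt5$;*
- *$S_2,\dots,S_{m-1}$ are uniform on $M$ equally spaced points, with mean zero and variance one;*
- *$S_m$ has any law with finite mean and infinite variance.*

*Take $N_n(t)=r_n\operatorname{sgn}\big(S_1(t)S_2(t)\big)e_2$. There is a constant $K$ such that, for every invertible $A$ and every positive sequence $r_n\to0$,*
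$$\mathbb P\Big(\hat\kappa_n\le\frac{K}{r_n\hat\sigma_n}\Big)\to1.$$
*In particular, $\hat\kappa_n\xrightarrow{P}0$ whenever $r_n\hat\sigma_n\xrightarrow{P}\infty$.*

This model satisfies the hypotheses of [4, Theorem 3.3]. The noise is bounded and centered, and dependence on $S$ is allowed there. By Lemma A.1, the inverse sample covariance matrices with and without noise both converge to $W_0^T\operatorname{diag}(1,\dots,1,0)W_0$. Since $\hat\sigma_n\to\infty$ almost surely, every heavy law yields a counterexample.

Fix $m\ge3$, and let $F$ be a law with finite mean and infinite variance. Consider all models in which $N_n(t)=r_nU(t)$, the pairs $(S(t),U(t))$ are i.i.d., $\mathbb E|U|^2<\infty$, (H) holds with $S_m\sim F$, and the light sources satisfy (a) or (b). Say that $F$ *tolerates* a positive sequence $r_n\to0$ if $\hat W$ is consistent in all these models.

**Corollary 3.3.**

1. *$F$ tolerates $r_n$ if and only if $r_n\hat\sigma_n\xrightarrow{P}0$.*
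2. *If $\mathbb P(|S_m|>x)\sim Cx^{-\alpha}$ with $1<\alpha<2$, then $F$ tolerates $r_n$ if and only if $r_n=o(n^{1/2-1/\alpha})$.*
3. *Let $1\le p<2$. Every such $F$ with a finite $p$th moment tolerates $r_n$ if and only if $r_n=O(n^{1/2-1/p})$. Here $F$ ranges over all infinite-variance laws, with no assumption on the shape of the tail.*

*Proof.* Sufficiency in part 1 is Theorem 3.1. Conversely, suppose $\mathbb P(r_n\hat\sigma_n>\eta)>\eta$ infinitely often. Apply Theorem 3.2 with $U=(2K/\eta)\operatorname{sgn}(S_1S_2)e_2$. Then $\mathbb P(\hat\kappa_n\le1/2)>\eta/2$ infinitely often.

In part 2, $n^{1-2/\alpha}\hat\sigma_n^2$ converges in law to a positive stable variable, so part 1 applies.

In part 3, the Marcinkiewicz–Zygmund law applied to $S_m^2$ gives $\hat\sigma_n=o(n^{1/p-1/2})$ almost surely. This proves sufficiency. If $r_nn^{1/p-1/2}$ is unbounded, choose increasing $n_k\ge2^k$ at which it exceeds $2^k$. Let $F$ put mass $1/n_k$ at $x_k=\sqrt{n_k}/r_{n_k}$ and its remaining mass at zero. Then $\sum x_k^p/n_k<\infty$ and $\sum x_k^2/n_k=\infty$. With probability at least $1-e^{-1}$, the first $n_k$ observations include $x_k$. On this event $r_{n_k}^2\hat\sigma_{n_k}^2\ge1-o_P(1)$. □

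So if only a finite mean is assumed, as in [4], the admissible noise levels for this class are exactly $r_n=O(n^{-1/2})$.

### 3.3 ICA with Ergodic Sources

Serial dependence can imitate the noise of Theorem 3.2. Let $v$ have period four, with successive values $(1,-1,3,-3)/\sqrt5$, and set
$$S_1(t)=v(t+\nu),\qquad S_2(t)=\sqrt2\cos2\pi(\xi+t\omega),\qquad S_3(t)\ \text{i.i.d. with law }F. \tag{3.1}$$
Here $\nu$ is uniform on $\{0,1,2,3\}$, $\xi$ is uniform on $[0,1]$, and $\nu$, $\xi$ and $\{S_3(t)\}$ are independent. The three source processes are therefore mutually independent.

**Theorem 3.4.** *Let $F$ have finite mean and infinite variance, and let $N_n=0$. There is a residual set of frequencies $\omega\in(0,1)$ for which (3.1) is strictly stationary and ergodic, satisfies (H), and has $\hat\kappa_{n_k}\xrightarrow{P}0$ along some sequence $n_k\to\infty$.*

Under ergodicity alone, then, no tail condition that admits an infinite-variance law can guarantee consistency for three sources. At least three sources are needed for both counterexamples.

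**Proposition 3.5.** *Let $m=2$, let $\{S(t)\}$ be strictly stationary and ergodic and satisfy (H), and suppose $\|N_n\|_n\xrightarrow{P}0$. Then $\hat W$ is consistent.*

Our lower bounds concern this estimator and are not information-theoretic. The threshold is attained in class (a). We do not show that it is necessary within class (b), or for noise independent of the sources. In particular, we make no negative claim about the autoregressive residuals in [4, 5]. For light laws outside (a) and (b), we prove sufficiency only under the stronger condition (c).

## A Appendix: Proofs

### A.1 Perturbation Lemmas

*Proof of Lemma 2.2.* Put $\tilde Y_n=Y_n+\lambda_nV_n$. By (2.2),
$$\mathcal I(\tilde Y_n,T_n+\lambda_nR_n)-\mathcal I(\tilde Y_n,T_n)=\lambda_n\mathbb E[d_{\tilde Y_n}q_n],$$
where
$$q_n=\frac{|T_n-T_n'+\lambda_n(R_n-R_n')|-|T_n-T_n'|}{\lambda_n}.$$
We have $|q_n|\le|R_n|+|R_n'|$. By (2.5), $|d_{\tilde Y_n}q_n|$ is bounded by $(2|\tilde Y_n'|+4\mathbb E|\tilde Y_n|)|R_n|$ plus the same expression with the two copies exchanged. This bound converges in $L^1$, so we may pass to the limit under the expectation.

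In probability, $d_{\tilde Y_n}\to d_Y$. By the assumption on ties, also in probability,
$$q_n\to1_{T=T'}|R-R'|+1_{T\ne T'}\frac{\langle T-T',R-R'\rangle}{|T-T'|}.$$
The second summand contributes nothing. Its part containing $R$ vanishes on integrating $d_Y$ over $Y'$, which is independent of $(Y,T,R,T')$. The part containing $R'$ is symmetric. The first summand contributes $\mathcal K(Y,R\mid T)$, because conditioning on $T$ does not change the law of $Y$.

The same argument applied to $\mathcal I(\tilde Y_n,T_n)-\mathcal I(Y_n,T_n)$ gives $\mathcal K(T,V\mid Y)$. □

*Proof of Lemma 2.3.* The projections $\langle\theta,T\rangle$ have uniformly bounded densities and second moments. By (2.3), it suffices to treat scalar $T$ and to bound $\mathbb EK_n$ in terms of the second moments and a density bound $M_0$. Write $\mathbb E_n$ for empirical averages, taken over pairs of observations when primes occur.

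Let $f(y)\in L^2(\mathbb R)$ be the function $a\mapsto1_{y>a}-1_{0>a}$. Put $\alpha=f(Y+V)-f(Y)$ and $\beta=f(T+R)-f(T)$. By (2.3),
$$\mathcal I_n(Y+V,T+R)^{1/2}=2\big\|\operatorname{Cov}_n\big(f(Y)+\alpha,\ f(T)+\beta\big)\big\|_{L^2(\mathbb R^2)}.$$
Expand the covariance into four terms. The unperturbed term is controlled by (2.4). For the others, use
$$\|\operatorname{Cov}_n(\alpha,g)\|^2\le2\,\mathbb E_n\big[\langle\alpha,\alpha'\rangle\langle g,g'\rangle\big]+2\,\mathbb E_n\langle\alpha,\alpha'\rangle\;\mathbb E_n\langle g,g'\rangle.$$
Up to sign, $\alpha$ is the indicator of the interval between $Y$ and $Y+V$. Hence
$$|\langle\alpha,\alpha'\rangle|\le\min(|V|,|V'|)\,1\{|Y-Y'|\le|V|+|V'|\},$$
and similarly for $\beta$. Taking $g=\beta$ gives the bound $4\mathbb E_n|V|\,\mathbb E_n|R|\le4\delta^2$.

For $g=f(T)$, use $0\le\langle g,g'\rangle\le\min(|T|,|T'|)$, and restrict by symmetry to $|V'|\le|V|$. With $w=|T|+\mathbb E_n|T|$, this gives
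$$\|\operatorname{Cov}_n(\alpha,f(T))\|^2\le4\,\mathbb E_n\big[|V|\,w'\,1\{|Y-Y'|\le2|V|\}\big]\le\big(16M_0\mathbb E_nw+4\sqrt n\,\zeta_n\big)\delta^2,$$
where
$$\zeta_n=\sup_{\text{intervals }\Delta}\big|\mathbb E_n\big[w\,(1_{Y\in\Delta}-\mathbb P(Y\in\Delta))\big]\big|.$$
Condition on the $T(t)$, symmetrize, and apply Doob's inequality with the $Y(t)$ arranged in increasing order. This yields $\mathbb E\zeta_n\le Cn^{-1/2}\mathbb E\|w\|_n$. The term $\operatorname{Cov}_n(f(Y),\beta)$ is symmetric. □

### A.2 Local Behavior of the Objective Function

We may assume that $\mathbb ES=0$ and that the light sources have variance one. To prove convergence in probability, it suffices to find within each subsequence a further one along which the convergence is almost sure. We can therefore fix a realization and argue deterministically.

Let $(S^n,N^n)$ be a random vector whose law is the empirical law of the sample. Expectations, covariances and $\mathcal I$ now refer to such vectors. Almost surely, the laws of $S^n$ converge weakly to the law of $S$, jointly with labels recording which atom, if any, each coordinate occupies. The first absolute moments and the light second moments also converge. Skorokhod's theorem gives a coupling with
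$$S^n\to S\ \text{ in }L^1,\qquad S^n_k\to S_k\ \text{ in }L^2\quad(k<m), \tag{A.1}$$
in which $S^n_k=S_k$ eventually whenever $S_k$ is at an atom. This last property supplies the condition on ties in Lemma 2.2.

Put $\epsilon_n=1/\hat\sigma_n$, so that $\epsilon_n\to0$. Let $\bar S^n$ be $S^n$ with each coordinate centered and scaled to variance one. Let $\bar X^n$ be the image of $S^n+N^n$ under the same affine map. Define
$$L^n=(\bar S^n_1,\dots,\bar S^n_{m-1},0),\qquad L=(S_1,\dots,S_{m-1},0),\qquad\Gamma_n=\operatorname{Cov}(\bar X^n).$$
Call $Q$ *feasible* if $Q\Gamma_nQ^T=I$. Then
$$\hat WA=\hat Q_n\operatorname{diag}\big(1+o(1),\dots,1+o(1),\epsilon_n\big), \tag{A.2}$$
where $\hat Q_n$ minimizes $\mathcal J(Q\bar X^n)$ over feasible $Q$.

The next lemma is essentially what the argument in [4] establishes.

**Lemma A.1.** *Suppose (A.1) holds, $\epsilon_n\to0$, $N^n\to0$ in $L^2$, and $(S_1,\dots,S_{m-1})$ has mean zero and identity covariance. Then $\Gamma_n\to I$, and every limit point of $\hat Q_n$ minimizes $\mathcal J(OL)$ over orthogonal $O$. If (H) also holds, every such minimizer is a signed permutation matrix.*

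*Proof.* The sequence $\bar S^n_m$ is bounded in $L^2$ and tends to zero in $L^1$, hence weakly in $L^2$. It is therefore asymptotically uncorrelated with every $L^2$-convergent sequence, and $\Gamma_n\to I$. Also $\bar X^n\to L$ in $L^1$. Since $O\Gamma_n^{-1/2}$ is feasible for each orthogonal $O$, Lemma 2.1 gives the second assertion.

Under (H) the minimum is zero, so a minimizing $OL$ has independent coordinates. The Darmois–Skitovich theorem (see [3]) says that if two linear forms in independent variables are independent, every variable occurring in both is normal. Thus the column of each non-normal light source has a single nonzero entry. If no light source is normal, this proves the claim. Otherwise the two remaining outputs are multiples of the normal source. They are independent only if one of them is zero. □

Under (H), we may pass to a subsequence and permute and change the signs of rows so that $\hat Q_n\to I$. The objective then becomes
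$$\mathcal J_\prec(Z)=\sum_k\mathcal I(Z_k,Z_{k^+}),\qquad k^+=\{j:k\prec j\},$$
for a fixed total order $\prec$ on $\{1,\dots,m\}$. The term with empty $k^+$ is omitted. The pair $(\hat Q_n,\prec)$ minimizes this objective over all feasible matrices and all orders.

For i.i.d. sources, collect the sampling errors in
$$\rho_n=n^{-1/2}+\|\operatorname{Cov}(\bar S^n)-I\|+\max_\prec\mathcal J_\prec(L^n)^{1/2}+\mathcal I(S^n_m,L^n)^{1/2}.$$
The sample correlation of two independent, nonconstant i.i.d. samples has mean square $1/(n-1)$, as one sees by averaging over permutations of one sample. Together with (2.4), this gives $\rho_n=O_P(n^{-1/2})$. Moreover,
$$\hat\sigma_n^2\le\max_{t\le n}|S_m(t)|\cdot\frac1n\sum_{t\le n}|S_m(t)|=o(n)$$
almost surely. Hence
$$\rho_n/\epsilon_n\xrightarrow{P}0. \tag{A.3}$$

For an integrable vector $V$, define
$$G_\prec(V)=\sum_k(a_k+b_k),\qquad a_k=\mathcal K(L_{k^+},V_k\mid L_k),\qquad b_k=\mathcal K(L_k,V_{k^+}\mid L_{k^+}).$$
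All the terms are nonnegative. Applying Lemma 2.1 conditionally gives a constant $C_1$ such that
$$|G_\prec(V)-G_\prec(\tilde V)|\le C_1\mathbb E|V-\tilde V|. \tag{A.4}$$

**Lemma A.2.** *Assume (H). Let $Q_n$ be feasible and let $0<\lambda_n\to0$. Suppose*
$$\frac{Q_n-I}{\lambda_n}\to D,\qquad\frac{\epsilon_n}{\lambda_n}\to\mu<\infty,\qquad\|\Gamma_n-I\|+\rho_n=o(\lambda_n),$$
*and $N^n/\lambda_n\to U$ in $L^2$, with $U_m=0$. Then $D$ is antisymmetric, and*
$$\mathcal J_\prec(Q_n\bar X^n)/\lambda_n\to G_\prec(V),\qquad V=DL+\mu S_me_m+U.$$
*If in addition $U=0$ and $D\ne0$, then*

*(i) $G_\prec(V)>0$, provided every light source has an atom;*

*(ii) $\liminf\mathcal J_\prec(Q_n\bar X^n)/\lambda_n^2>0$, with no further assumption.*

*Proof.* Antisymmetry follows from $Q_n^TQ_n=\Gamma_n^{-1}=I+o(\lambda_n)$. We have $(Q_n\bar X^n-L^n)/\lambda_n\to V$ in $L^1$ and $\mathcal J_\prec(L^n)=o(\lambda_n^2)$. Lemma 2.2 now gives the limit.

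Let $U=0$, and choose $k\prec j$ with $D_{kj}=-D_{jk}\ne0$.

(i) Suppose $j$ is light. Conditionally on an atom of $L_k$, the variable $V_k$ is $D_{kj}S_j$ plus a variable independent of $S_j$. It is therefore not independent of $L_{k^+}$, and $a_k>0$. This includes the case $k=m$, where $L_k=0$.

If $j=m$, condition on an atom of $L_{k^+}$. Then $V_m$ is $D_{mk}S_k$ plus a variable independent of $S_k$, so $b_k>0$.

(ii) Consider the $k$th term of the objective. Let $\chi_n(s,z)$ and $\chi^0_n(s,z)$ be the covariances in (2.1) for $Q_n\bar X^n$ and for $L^n$. Pointwise, $(\chi_n-\chi_n^0)/\lambda_n$ converges to the continuous function
$$\dot\chi=\operatorname{Cov}\big(isV_ke^{isL_k},e^{i\langle z,L_{k^+}\rangle}\big)+\operatorname{Cov}\big(e^{isL_k},i\langle z,V_{k^+}\rangle e^{i\langle z,L_{k^+}\rangle}\big).$$
The weighted $L^2$ norm of $\chi_n^0$ is $o(\lambda_n)$. By Fatou's lemma, it suffices to show that $\dot\chi\not\equiv0$.

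Near zero, put $\psi_l(x)=\mathbb E[L_le^{ixL_l}]/\mathbb E[e^{ixL_l}]$. Independence and centering give
$$\dot\chi=i\,\mathbb E[e^{isL_k}]\,\mathbb E[e^{i\langle z,L_{k^+}\rangle}]\sum_{l\in k^+}D_{kl}\big(s\psi_l(z_l)-z_l\psi_k(s)\big).$$
Suppose this vanishes identically. Taking $z=xe_j$ gives $\psi_j(x)/x=\psi_k(s)/s$ for all small nonzero $x$ and $s$, so both ratios are constant. Their limits at zero are $i\operatorname{Var}L_j$ and $i\operatorname{Var}L_k$, so both indices are light. Both characteristic functions then agree with the standard normal one near zero. Hence both sources are normal, contradicting (H). □

### A.3 Consistency

*Proof of Theorem 3.1.* Put $\delta_n=\rho_n+\|N_n\|_n$. By (A.3), $\delta_n=o_P(\epsilon_n)$. Also $\|\Gamma_n-I\|=O_P(\delta_n)$.

We first bound the minimum of the objective. Orthonormalize the coordinates of $\bar X^n$ with respect to covariance by the Gram–Schmidt procedure, starting with coordinate $m$. Up to additive constants, the resulting feasible output satisfies
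$$\tilde Z_m=(1+o_P(1))\,\epsilon_n(S^n_m+N^n_m),\qquad\|\tilde Z_k-L^n_k\|_{L^2}=O_P(\delta_n)\quad(k<m).$$
Use an order in which $m$ comes first. By homogeneity and Lemma 2.1, the first term of the objective is $O_P(\epsilon_n\delta_n)$. The other terms involve only light outputs. They are $O_P(\delta_n)$ by Lemma 2.1, and in case (b) they are $O_P(\delta_n^2)$ by Lemma 2.3.

The minimum is therefore $o_P(\epsilon_n)$ in case (a), and $o_P(\epsilon_n^2)$ in cases (b) and (c). Pass to a subsequence on which this holds almost surely, together with $\delta_n+\|\Gamma_n-I\|=o(\epsilon_n)$. Fix a realization and arrange that $\hat Q_n\to I$.

Suppose $\lambda_n=\|\hat Q_n-I\|$ is not $o(\epsilon_n)$. Along a further subsequence, Lemma A.2 applies with $U=0$ and $\|D\|=1$. Part (i) contradicts the bound on the minimum in case (a). Part (ii) contradicts it in cases (b) and (c).

Thus $\hat Q_n=I+o(\epsilon_n)$. By (A.2), the light rows of $\hat WA$ are $e_k^T+o(1)$, and the heavy row is $\epsilon_n(e_m^T+o(1))$. □

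*Proof of Proposition 3.5.* Pass to a subsequence on which $\|N_n\|_n\to0$ almost surely, and arrange that $\hat Q_n\to I$. The Gram–Schmidt output above has objective $\epsilon_n(\mathcal I(S_2,S_1)+o(1))=o(\epsilon_n)$.

Suppose $\lambda_n=|(\hat Q_n)_{21}|$ is not $o(\epsilon_n)$. Along a subsequence, the second output divided by $\lambda_n$ converges in $L^1$ to $\pm S_1+\mu S_2$ with $\mu<\infty$. The first output converges to $S_1$. The minimum divided by $\lambda_n$ then tends to $\mathcal I(S_1,\pm S_1+\mu S_2)>0$, a contradiction. Now apply (A.2). □

### A.4 The Lower Bound for Noise

*Proof of Theorem 3.2.* Write $g=\operatorname{sgn}S_1$ and $u=\operatorname{sgn}(S_1S_2)$. With $h$ as in Example 2.4, put $G_0=M^{-(m-2)}h(0)$. All the light sources are bounded by $\sqrt3$. The positive constants $c,C$ below depend only on $m$.

**Step 1: an empty heavy coordinate costs at least $G_0$.** We claim that, for large $M$,
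$$G_\prec(DL+ue_2)\ge G_0 \tag{A.5}$$
for every order and every antisymmetric $D$ whose last row and column vanish. Put $V=DL+ue_2$. Since $L_m=V_m=0$, the index $m$ can be deleted.

Let $T$ be a vector of light sources. Suppose $1_{Y>a}$ is independent of $T$ for all $a$ outside a set of Lebesgue measure $\ell$. Hoeffding's identity expresses $\operatorname{Cov}(Y,\langle\theta,T\rangle)$ as the integral of the covariances of indicators in (2.3). The Cauchy–Schwarz inequality then gives
$$\mathcal I(Y,T)\ge c\,|\operatorname{Cov}(Y,T)|^2/\ell. \tag{A.6}$$

Let $\delta$ be the largest absolute entry of $D$, attained at $D_{kj}$ with $k\prec j$. Put $p_k=\mathbb P(S_k=S_k')$, which is $1/4$ for $k=1$ and $1/M$ otherwise. Unless $k=2$ and $2\prec1$, we have
$$a_k\ge c\,p_k\delta. \tag{A.7}$$
To see this, assume $\delta>0$ and condition on $S_k$. The covariance of $V_k$ with $S_j$ is $D_{kj}$. If $k\ne2$, the range of $V_k$ has length at most $C\delta$, and (A.6) applies. If $k=2$ and $1\prec2$, then $V_2=\pm g+O(\delta)$. For $a$ farther than $C\delta$ from $\pm1$, the indicator $1_{V_2>a}$ is a function of $g$ and so is independent of $L_{2^+}$. Again (A.6) applies with $\ell\le C\delta$.

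*Suppose $1\prec2$.* Conditionally on $L_{1^+}$, we have $V_{1^+}=\pm ge_2+O(\delta)$. The probability of a tie in $L_{1^+}$ is at least $M^{-(m-2)}$. Lemma 2.1 and $b_1\ge0$ give
$$b_1\ge M^{-(m-2)}\big(h(0)-C\delta\big).$$
Also $p_k\ge M^{-(m-3)}/4$, where for $m=3$ we use that necessarily $k=1$. Hence, for large $M$,
$$a_k+b_1\ge G_0+\delta M^{-(m-2)}(cM/4-C)\ge G_0.$$

*Suppose $2\prec1$.* If $m=3$, reversing the order of the two light indices leaves $G_\prec$ unchanged, so the previous case applies.

Let $m\ge4$, and put $\delta_2=\max_{l\in2^+}|D_{2l}|$. Conditionally on $S_2$, the range of $V_2$ has length at most $C(1+\delta)$. Its covariance with $S_1$ is $D_{21}+\operatorname{sgn}(S_2)\mathbb E|S_1|$. For at least half of the values of $S_2$, this has modulus $|D_{21}|+\mathbb E|S_1|$. Its covariance with any other $S_l$, $l\in2^+$, is $D_{2l}$. By (A.6),
$$a_2\ge\frac{c\,(1+\delta_2)^2}{M(1+\delta)}.$$
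If $k=2$, then $\delta_2=\delta$ and $a_2\ge c/M$. Otherwise (A.7) gives
$$a_k+a_2\ge\frac cM\Big(\delta+\frac1{1+\delta}\Big)\ge\frac cM.$$
Since $m\ge4$, we have $c/M>G_0$ for large $M$. This proves (A.5).

**Step 2: a copy of $S_1$ in the heavy coordinate costs less.** By Example 2.4, choose $\tau>0$ with $h(\tau)<h(0)$. Let $D^*_{m1}=-D^*_{1m}=\tau$, with all other entries zero, and use the natural order $<$. Then
$$V^*=D^*L+ue_2=ue_2+\tau S_1e_m.$$
For this vector, $b_1=M^{-(m-2)}h(\tau)$. Every other term vanishes. Indeed, $V_1^*=0$. Given $S_2$, the variable $V^*_2$ is a function of $S_1$ alone. The coordinates $V_l^*$ with $l\ge3$ are also functions of $S_1$ alone. Thus
$$G_<(V^*)=G_0-\gamma\quad\text{for some }\gamma>0. \tag{A.8}$$

**Step 3: the sample minimizer.** Set $K=2C_1(1+\mathbb E|S_m|)/\gamma$. Pass to a subsequence on which (A.3) holds almost surely, and fix a realization. Suppose that
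$$\hat\kappa_n>K\epsilon_n/r_n \tag{A.9}$$
along a further subsequence. It suffices to reach a contradiction.

Since $\hat\kappa_n\le1$, we may assume $\epsilon_n/r_n\to\mu\le1/K$. In particular, $\rho_n=o(r_n)$. We may also assume $\hat Q_n\to I$, with a fixed order $\prec$.

We have $N^n/r_n\to ue_2$ in $L^2$, and $u$ is uncorrelated with every light source. As in Lemma A.1, $N^n/r_n$ is also asymptotically uncorrelated with $\bar S^n_m$. Consequently $\|\Gamma_n-I\|=o(r_n)$.

Apply Lemma A.2 with $\lambda_n=r_n$ to the feasible matrices $e^{r_nD^*}\Gamma_n^{-1/2}$. By minimality, (A.4) and (A.8),
$$\limsup\mathcal J_\prec(\hat Q_n\bar X^n)/r_n\le G_0-\gamma+C_1\mu\,\mathbb E|S_m|. \tag{A.10}$$
If $\|\hat Q_n-I\|/r_n$ were unbounded, Lemma A.2(i) with $\lambda_n=\|\hat Q_n-I\|$ would contradict (A.10). So we may assume $(\hat Q_n-I)/r_n\to D$.

The ratio in (A.10) then converges to $G_\prec(V)$, where $V=DL+\mu S_me_m+ue_2$. Replacing $V_m$ by zero produces a vector covered by Step 1, because $L_m=0$. Let $D_m$ be the last row of $D$. By (A.4) and (A.5),
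$$G_\prec(V)\ge G_0-C_1\mathbb E|V_m|\ge G_0-C_1\big(|D_m|+\mu\,\mathbb E|S_m|\big).$$
Comparison with (A.10) gives
$$|D_m|\ge\gamma/C_1-2\,\mathbb E|S_m|/K=2/K.$$

Since $D_{mm}=0$, (A.2) shows that the light entries in the last row of $\hat WA$ have joint length at least $(2/K+o(1))r_n$. Its heavy entry is $(1+o(1))\epsilon_n$. Hence
$$|\hat B_{mm}|\le\big(\tfrac12+o(1)\big)K\epsilon_n/r_n.$$
For $k<m$, we have $|\hat B_{km}|=o(\epsilon_n)$. This contradicts (A.9). □

### A.5 The Ergodic Example

We show that the estimator fails at suitable rational frequencies. We then pass to irrational ones by Baire's theorem, a standard device in ergodic theory.

*Proof of Theorem 3.4.* For irrational $\omega$, translation by $(1,\omega)$ on $\mathbb Z_4\times\mathbb R/\mathbb Z$ is ergodic, since no nontrivial character equals one at $(1,\omega)$. Its product with an i.i.d. shift is ergodic as well. Stationarity and (H) are immediate.

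Now let $\omega=p/q$ in lowest terms, with $q\equiv2\pmod4$ and $q\ge6$. Fix $\nu$, and fix $\xi$ with $2q\xi\notin\mathbb Z$. Let $(Y,T)$ be the value of $(S_1(t),S_2(t))$ at a time $t$ uniform on $\{1,\dots,2q\}$, and put $j=tp\bmod q$.

The times $t$ and $t+q$ have the same parity and differ by two modulo four. Therefore
$$T=\sqrt2\cos2\pi(\xi+j/q),\qquad Y=(-1)^{j+\nu}|Y|,$$
where $j$ is uniform on $\mathbb Z_q$, and $|Y|$ is independent of $j$ and uniform on $\{1,3\}/\sqrt5$. The pair $(Y,T)$ has mean zero and identity covariance. The condition on $\xi$ ensures that $T$ determines $j$.

**Step 1: for large $q$, no planar rotation decreases $\mathcal I(Y,T)$.** The claim is uniform in $p$, $\nu$ and $\xi$. If it fails, there are $q\to\infty$ and angles $\phi_q$ with
$$\mathcal I(Y\cos\phi_q-T\sin\phi_q,\ Y\sin\phi_q+T\cos\phi_q)<\mathcal I(Y,T). \tag{A.11}$$
The left side has period $\pi/2$ in the angle, so we may take $0<|\phi_q|\le\pi/4$.

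The bounded pairs $(Y,T)$ converge in law to the independent pair $(S_1,S_2)$. Couple them to converge almost surely. The right side of (A.11) tends to zero, so Lemma 2.1 and the Darmois–Skitovich theorem force $\phi_q\to0$. Pass to a subsequence on which $\phi_q$ has constant sign.

The variable $Y$ has a fixed finite range and $S_2$ has no atoms, so Lemma 2.2 applies. The left side of (A.11) minus the right side, divided by $|\phi_q|$, tends to $\frac14\mathcal I(S_2,S_2)>0$. This is a contradiction.

**Step 2: for large $q$, a rotation into the empty coordinate decreases the objective.** Each event $\{T>b\}$ is an arc of $\mathbb Z_q$, in which the numbers of even and odd points differ by at most one. Thus $|\operatorname{Cov}(1_{Y>a},1_{T>b})|\le1/q$, and (2.3) gives $\mathcal I(Y,T)=O(q^{-2})$. For small $\tau\ge0$, let
$$\Phi(\tau)=\mathcal J(Y\cos\tau,\ T,\ Y\sin\tau)=\cos\tau\;\mathcal I\big(Y,(T,Y\sin\tau)\big)+\sin\tau\;\mathcal I(T,Y).$$
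The event $\{T=T',\,Y\ne Y'\}$ has probability $1/(2q)$, and on it $Y$ and $Y'$ have the same sign. By (2.2) and (2.6),
$$\Phi'(0+)=\mathbb E\big[d_Y|Y-Y'|\,1_{T=T'}\big]+\mathcal I(Y,T)=-\frac1{20q}+O(q^{-2}).$$
This is negative for large $q$.

**Step 3: passage to irrational frequencies.** Fix $q$ large enough for both steps. If an orthogonal $O$ has a row $(0,0,\pm1)$, Step 1 gives
$$\mathcal J\big(O(Y,T,0)^T\big)\ge\mathcal I(Y,T)=\Phi(0).$$
By Step 2, such an $O$ is not a minimizer.

Let $|\omega_n-p/q|\le n^{-2}$, and generate the sample of size $n$ with frequency $\omega_n$. Its light coordinates are uniformly within $O(1/n)$ of the periodic ones. By the law of large numbers along residue classes modulo $2q$, (A.1) holds almost surely with limit $(Y,T,S_3)$.

By the first part of Lemma A.1, every row of every limit point of $\hat Q_n$ has a nonzero light part. Hence (A.2) gives $\hat\kappa_n=O(\epsilon_n)\to0$ almost surely. Since $\omega_n$ was arbitrary, for each $k\ge1$,
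$$\sup_{|\omega-p/q|\le n^{-2}}\mathbb P_\omega(\hat\kappa_n>1/k)\to0.$$
It follows that $p/q$ is an interior point of
$$\mathcal G_k=\big\{\omega:\ \mathbb P_\omega(\hat\kappa_n>1/k)<1/k\ \text{ for some }n\ge k\big\}.$$

The admissible fractions $p/q$ are dense, as one sees by taking $q$ to be twice a large prime. So each $\mathcal G_k$ contains a dense open set, and the irrationals in $\bigcap_k\mathcal G_k$ form a residual set. For each of them there are $n_k\ge k$ with $\hat\kappa_{n_k}\xrightarrow{P}0$. □
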